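# Logarithmic-Time Convergence of Greedy Pull Gossip from Random Views to Overlays of Bounded Disorder

Claude

*Autonomous unpublished manuscript*

*Abstract*— Gossip protocols such as T-Man build an overlay greedily: a node calls one of the best peers it knows, asks for better ones, and keeps the best it has seen. Experiments have long suggested that this takes a logarithmic number of rounds. We prove such a bound for the synchronous pull form of the protocol on $N$ nodes, started from uniformly random views, for every system of preferences of bounded disorder. This class includes sorting by arbitrary utility values and proximity in growth-restricted metrics. With one call per node per round and suitable polylogarithmic view sizes, all but a vanishing fraction of the nodes hold their exact target neighbors after $\lceil\log_2N\rceil$ rounds, and the leading constant is optimal. With high probability every node converges if either the number of calls per round is logarithmic or the views have size $\exp(\Theta(\sqrt{\log N}))$. When utility classes have polylogarithmic size, this builds the Gradient topology exponentially faster than uniform peer sampling.

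## I. INTRODUCTION

Many peer-to-peer systems specify their topology by a preference function and leave the construction to gossip. Each node holds a small view of the network, repeatedly obtains the view of a preferred neighbor, and retains the entries it likes most. T-Man [1], [2] and Vicinity [3] are general protocols of this kind, and the Gradient overlay [4] uses preferences based on utility values. Jelasity, Montresor and Babaoglu [1], [2] observed logarithmic convergence in experiments. They explained it by approximate models in which the information available to a node doubles in each round.

Terelius et al. [5] posed the topology convergence problem for preference-based overlays and solved it for a model of the Gradient, later extended to churn [6]. In that model all candidates come from uniform sampling, so a node needs $\Omega(N)$ rounds to find a given peer. The speed of the practical protocols comes from exchanging views, and this step is the obstacle to a proof. The contacts depend on the information being spread, so nodes with similar preferences might end up hearing only what they already know.

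The same obstacle appears in nearest neighbor descent [7]. Baron and Darling [8] analyzed a variant that uses range queries on a Poisson process, and reported that they could not make the argument rigorous for the rank-based rule, even on a circle. Purpose-built algorithms do construct overlays in logarithmic or polylogarithmic time, and from more general initial graphs than ours [9]–[11]. They rely on cluster merging or random walks, and do not explain the greedy rule. We know of no earlier proof of logarithmic convergence for greedy view exchange with small views, even on a ring.

We give such a proof for the synchronous pull form of T-Man with random initial views. The only assumption on the preferences is the disorder inequality of Goyal, Lifshits and Schütze [12]. For bounded disorder and suitable parameters, we show the following.

1) With one call per round and views of size $O(\log^8N)$, each node has its exact target neighbors after $\lceil\log_2N\rceil$ rounds with probability $1-o(1)$. This probability is still $o(1)$ at a time $O(\log\log N)$ rounds earlier.

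2) With $\lceil\ln N\rceil$ calls per round and polylogarithmic views, all nodes converge in $\lceil\ln N/\ln\ln N\rceil$ rounds with high probability.

3) With one call per round and views of size $\exp(O(\sqrt{\log N}))$, all nodes converge in $\lceil\log_2N\rceil$ rounds with high probability. Within the parameter range that we analyze, an exponent of order $\sqrt{\log N}$ is necessary for this deadline.

The proof evaluates the view of one node recursively, backwards in time, as is common for local algorithms [13]. The main new step is a self-bounding estimate showing that no node becomes a likely partner during this evaluation. It uses no geometry. It implies that almost every call brings independent information, which allows a coupling with a branching process. The disorder inequality is needed only to show that small views do not discard this information.

## II. PROBLEM SETUP

Let $\mathcal N=\{1,\dots,N\}$ and $\ell=\ln N$. Since the Gradient uses two preference functions, we give each node $i$ two linear orders on $\mathcal N\setminus\{i\}$. They may coincide. A node can compare candidates in either order, but does not know their ranks.

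Let $\rho(i,j)\in\{1,\dots,N-1\}$ be the smaller of the two ranks that $i$ gives to $j$, and put $\rho(i,i)=0$. Define
$$B(i,r)=\{j\ne i:\rho(i,j)\le r\},\qquad\text{so that } |B(i,r)|\le 2r.$$
For $S\subseteq\mathcal N$, let $\mathrm{top}^i_n(S)$ be the union, over the two orders of $i$, of the $n$ best members of $S\setminus\{i\}$ (all of them if there are fewer than $n$). Then
$$|S\cap B(i,r)|\le n\quad\Longrightarrow\quad S\cap B(i,r)\subseteq \mathrm{top}^i_n(S).\tag{1}$$

**Assumption 1:** There is a number $K\ge2$, the *disorder*, such that for all nodes $i,j,z$,
$$\rho(i,j)\le K\max\{\rho(z,i),\rho(z,j)\}.$$

Thus two nodes that a third node ranks highly also rank each other highly. Section V gives examples with constant $K$. We write
$$h=\lceil\log_2K\rceil,\qquad \Lambda=K^{2+\lceil\log_2h\rceil}.$$
The preferences are fixed in advance and are otherwise arbitrary.

## III. TOPOLOGY DYNAMICS

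The protocol has three integer parameters: the number $s$ of calls per round, the partner range $\psi$, and the message size $m\ge2\psi$. The view of node $i$ at time $t$ is $V_t(i)$.

**Algorithm 1.** Each node $i$ obtains $2\psi$ independent uniform *samples* from $\mathcal N$. Let $V_0(i)$ be the set of their values other than $i$. In round $t=0,1,\dots$, all nodes do the following simultaneously.

*Step 1.* Let $H_t(i)=\mathrm{top}^i_\psi(V_t(i))$. If $|V_t(i)|\ge\psi$, node $i$ *draws* $s$ partners independently and uniformly from $H_t(i)$. Otherwise it has no partner.

*Step 2.* Each partner $w$ returns $\mathrm{top}^i_m(V_t(w))$.

*Step 3.* Node $i$ merges the replies with $V_t(i)$ and keeps $\mathrm{top}^i_m$ of the result as $V_{t+1}(i)$.

Views and messages have at most $2m$ entries. If $W_t(i)$ is the union of $V_t(i)$ and the time-$t$ views of the partners of $i$, then
$$\mathrm{top}^i_m(W_t(i))\subseteq V_{t+1}(i)\subseteq W_t(i)\setminus\{i\}.\tag{2}$$
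Relation (2), and all our convergence bounds, also hold if Step 3 discards nothing.

*Definition 3.1:* Node $i$ has *converged* at time $t$ if $B(i,\psi)\subseteq V_t(i)$.

A converged node has $H_t(i)=B(i,\psi)$, its exact set of target neighbors. By (1) and (2), an entry of $B(i,\psi)$ is never discarded by $i$, so convergence is permanent.

## IV. CONVERGENCE ANALYSIS

Throughout, $N$ exceeds a sufficiently large absolute constant, and $b=s+1$.

### A. Logarithmic Convergence

*Theorem 4.1:* There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let $J$ be a positive integer with $sJ\ge2$, and suppose
$$Cb^{2J+3}\ell^7\le\psi\le N/100,\qquad m\ge100\,\Lambda\, b^{J+1}\psi\,\ell.\tag{3}$$
Then under Algorithm 1, for every node $u$,
$$\mathcal P\{u\text{ has not converged at time }\lceil\log_bN\rceil\}\le2\ell\left(\frac{Cb^{2J+3}\ell^5}{\psi}\right)^{sJ}+N^{-4}.$$

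The integer $J$ occurs only in the analysis. It measures how many unproductive rounds in a row it takes for a node to fall behind. The proof needs some notation and five lemmas.

Let $T$ be the least integer for which $\mu:=2\psi b^T/N$ is at least $20b^J\ell$. By (3),
$$1\le T\le\lceil\log_bN\rceil,\qquad T+1\le2\ell,\qquad \mu<20b^{J+1}\ell.$$
We prove convergence at time $T$. Put
$$r_t=\psi b^{T-t},\quad \theta=\frac1{2b^J},\quad \zeta=\frac{110s\mu\ell^2}{\psi},\quad L=1200s\mu^2\ell^2,\quad p=\frac L\psi .$$
With $C=10^8$, substitution gives
$$\theta\mu\ge10\ell,\quad 22\ell^2\zeta\le1,\quad 25T^3p\le1,\quad 5Tp\le \frac{Cb^{2J+3}\ell^5}{\psi}.\tag{4}$$

Define the *cone* of $v$ by $C_0(v)=\{v\}$ and $C_{t+1}(v)=C_t(v)\cup\bigcup_wC_t(w)$, where $w$ ranges over the partners of $v$ in round $t$. Let $Q_t(v)$ be the set of values of the samples of the nodes in $C_t(v)$. Then
$$|C_t(v)|\le b^t,\qquad V_t(v)\subseteq Q_t(v),\qquad W_t(v)\subseteq Q_{t+1}(v).$$

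The following procedure computes $V_t(v)$ and reveals random choices only when they are needed.

**Eval$(v,t)$.** If the pair $(v,t)$ is already complete, return. If $t=0$, reveal the samples of $v$. If $t>0$, first call Eval$(v,t-1)$. Then reveal the draws of $v$ in round $t-1$ one at a time, calling Eval$(w,t-1)$ immediately after each partner $w$ is revealed. Finally compute $V_t(v)$ and declare $(v,t)$ complete.

Run from scratch, Eval$(v,t)$ reveals exactly the samples of $C_t(v)$. Given everything revealed so far, the next sample is uniform on $\mathcal N$. The next draw is uniform on an already determined set $H_i(z)$ with at least $\psi$ members.

We use one concentration inequality. Let $X_1,X_2,\dots$ be adapted indicators, and let $q_k$ be the conditional mean of $X_k$ given the past. With probability at least $1-N^{-10}$,
$$\sum_{k\le n}X_k\le2\sum_{k\le n}q_k+10\ell\qquad\text{for all }n.\tag{5}$$
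Indeed, $1+(e-1)q\le e^{2q}$, so $\exp\sum_{k\le n}(X_k-2q_k)$ is a nonnegative supermartingale, and the maximal inequality applies.

*Lemma 4.1:* Suppose $\rho(z_{i+1},z_i)\le Rb^{-i}$ for $0\le i<n$, and $\rho(z_n,x)\le Rb^{-n}$. Then $\rho(z_0,x)\le\Lambda R$.

*Proof:* Let $\sigma(i,j)=\max\{\rho(i,j),\rho(j,i)\}$. Assumption 1 gives $\sigma(i,j)\le K\rho(i,j)$ and
$$\sigma(i,j)\le K\max\{\sigma(i,z),\sigma(z,j)\}.\tag{6}$$
Put $\Lambda'=\Lambda/K$. We claim that a chain whose links have $\sigma$-lengths at most $R',R'/b,R'/b^2,\dots$ has its endpoints within $\Lambda'R'$ of each other. For at most $h$ links, repeated halving and (6) give the bound $K^{\lceil\log_2h\rceil}R'=\Lambda'R'/K$. In a longer chain, the first $h$ links obey this bound. By induction on the length, the remaining links span at most $\Lambda'R'b^{-h}\le\Lambda'R'/K$. Now (6) proves the claim. Apply it with $R'=KR$. ∎

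*Lemma 4.2:* With probability at least $1-N^{-7}$, for all nodes $v$, all $t\le T$ and $\lambda\in\{1,\Lambda\}$,
$$|Q_t(v)\cap B(v,\lambda r_t)|\le5\lambda\psi\mu\qquad\text{and}\qquad|V_t(v)|\ge\psi.\tag{7}$$

*Proof:* Eval$(v,t)$ reveals at most $2\psi b^t$ samples, each of which lies in the ball with conditional probability at most $2\lambda r_t/N$. These probabilities sum to at most $2\lambda\psi\mu$, so (5) gives the first bound.

A sample of $v$ equals $v$ or an earlier sample of $v$ with conditional probability at most $2\psi/N\le1/50$. By (5), at most $2\psi/25+10\ell\le\psi$ samples do so. Hence $|V_0(v)|\ge\psi$, and (2) preserves this bound. We have used (5) fewer than $N^3$ times. ∎

The next lemma is the main step. For a run of the procedure, define the *weight* of a node $x$ as the sum, over all draws in the run, of the conditional probability that the draw equals $x$.

*Lemma 4.3:* Fix $u,v$ and $t\le T$. Run Eval$(v,t)$ and then Eval$(u,T)$, retaining completed pairs. With probability at least $1-2N^{-9}$, every node has weight at most $\zeta$.

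*Proof:* Build a directed graph on pairs by adding the arc $(z,i)\to(w,i-1)$ whenever Eval$(z,i)$ calls Eval$(w,i-1)$, even if the latter pair is already complete. Let $A(y)$ be the set of pairs called so far from which $(y,0)$ can be reached. This set grows during the run. A complete pair $(z,i)$ belongs to $A(y)$ exactly when $y\in C_i(z)$.

Call a draw a *hit for $y$* if its value is $x$ and some pair $(x,i)$ lies in $A(y)$ just before the draw. We first show that at all times
$$|A(y)|\le(T+1)\,(2+\text{number of hits for }y\text{ so far}).\tag{8}$$

The calls split into *descents*. A descent starts with one of the two initial calls or with the call that follows a draw. It consists of successive calls Eval$(x,i)$, Eval$(x,i-1),\dots$, and ends at a complete pair or at the new pair $(x,0)$. No draw is made during a descent.

A pair whose evaluation is in progress has no incoming arc except from its caller, since all calls made in the meantime have a smaller time index. It can therefore be reached only from pairs in progress, and there are at most $T+1$ of these. Every new arc leaves a pair in progress, so a descent adds at most $T+1$ pairs to $A(y)$.

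A descent adds nothing to $A(y)$ unless it ends at the new pair $(y,0)$ or at a complete pair already in $A(y)$. The first case occurs at most once. In the second case, the descent started with the second initial call or with a hit for $y$. This proves (8).

The run reveals at most $4\psi b^T=2\mu N$ samples. Apply (5) to the samples equal to $x$, for every $x$, and to the hits for $y$, for every $y$. These $2N$ inequalities all hold with probability at least $1-2N^{-9}$. Assume that they do. In particular, each $x$ is the value of at most $4\mu+10\ell\le5\mu$ revealed samples.

We show by induction on $n$ that, just before the $n$th draw,
$$|A(y)|\le22\ell^2\quad\text{for all }y.\tag{9}$$
For $n=1$ this follows from (8). Assume it for $n$.

If one of the first $n$ draws is made from a set $H_i(z)$ containing $x$, then $x\in Q_i(z)$. Hence $(z,i)\in A(y)$ for a node $y$ that has a revealed sample equal to $x$. There are at most $5\mu\cdot22\ell^2$ such pairs $(z,i)$. Each accounts for at most $s$ draws, and each draw equals $x$ with probability at most $1/\psi$. So the first $n$ draws give every node weight at most $\zeta$.

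Now fix $y$. Just before the $n$th draw, the pairs in $A(y)$ involve at most $22\ell^2$ nodes. Since $A(y)$ only grows, the conditional probabilities of a hit for $y$ in the first $n$ draws sum to at most $22\ell^2\zeta\le1$. By (5), there are at most $2+10\ell$ hits among these draws. By (8), just before the next draw,
$$|A(y)|\le2\ell(4+10\ell)\le22\ell^2.$$
This completes the induction. The weight bound, applied at the last draw, proves the lemma. ∎

*Lemma 4.4:* There is an event $\mathcal E$ of probability at least $1-N^{-5}$ on which (7) holds and, for all $u,v$ and $t\le T$,
$$|Q_t(v)\cap B(v,r_t)\cap C_T(u)|\le L.\tag{10}$$

*Proof:* Fix $u,v,t$, put $S=Q_t(v)\cap B(v,r_t)$, and use the run of Lemma 4.3. Let $S_n\subseteq S$ consist of the members of $B(v,r_t)$ that have appeared as samples in the first initial call before the $n$th draw. This set is known before that draw.

The $n$th draw lies in $S$ if and only if it lies in $S_n$. During the first initial call this holds because every partner is the value of a sample already revealed. Afterwards it holds because $S_n=S$.

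The conditional probabilities of these events sum to at most the total weight of $S$. When the conclusions of Lemmas 4.2 and 4.3 hold, that weight is at most $5\psi\mu\zeta=550s\mu^2\ell^2$. By (5), at most $1100s\mu^2\ell^2+10\ell\le L-1$ draws then lie in $S$. Every member of $C_T(u)$ other than $u$ is the value of a draw in the run, which gives (10).

Summing over $u,v,t$, the failure probability is at most $N^{-7}+2\ell N^2\cdot3N^{-9}\le N^{-5}$. ∎

We will compare the evaluation with the following branching process. Let $Y_0=1$ and
$$Y_{t+1}=Y_t+\mathbf 1\{Y_t\ge\theta b^t\}\sum_{a=1}^s\xi_{t,a}Y_t^{(a)}.\tag{11}$$
Here the $\xi_{t,a}$ are Bernoulli variables with mean $1-p$, the $Y_t^{(a)}$ have the law of $Y_t$, and all these variables are independent of each other and of the past. The indicator discards all further progress of a node that has fallen too far behind.

*Lemma 4.5:* For $t\le T$,
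$$\delta_t:=\mathcal P\{Y_t<\theta b^t\}\le T(5Tp)^{sJ}\qquad\text{and}\qquad\mathcal P\{Y_t<b^t/2\}\le4Tp.$$

*Proof:* We use induction on $t$, the case $t=0$ being trivial. For $i<t$, the induction hypothesis, $sJ\ge2$ and (4) give $\delta_i\le25T^3p^2\le p$. Therefore
$$\mathbb E Y_{i+1}=\big(1+s(1-\delta_i)(1-p)\big)\mathbb EY_i\ge b(1-2p)\,\mathbb EY_i .$$
For $i\le t$ it follows that $\mathbb EY_i\ge(1-2Tp)b^i$. Since $Y_i\le b^i$, Markov's inequality gives $\mathcal P\{Y_i<b^i/2\}\le4Tp$.

Call step $i$ *poor* if $\xi_{i,a}Y_i^{(a)}<b^i/2$ for all $a$. The steps $i<t$ are poor independently, each with probability at most $(5Tp)^s$.

Suppose $Y_t<\theta b^t$, and let $t'\le t$ be the first time at which $Y_{t'}<\theta b^{t'}$. Since $Y_{t'}\ge1$, we have $t'>J$. If a step $i\in\{t'-J,\dots,t'-1\}$ were not poor, then $Y_{t'}\ge b^i/2\ge\theta b^{t'}$. So these $J$ steps are all poor. A union bound over $t'$ finishes the proof. ∎

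*Proof:* (Theorem 4.1) The proof has four parts.

*The coupling.* The variable $Y_t$ is generated by a recursive procedure Grow$(t)$, which starts with the value 1 and performs steps $i=0,\dots,t-1$. If the value at the start of step $i$ is at least $\theta b^i$, it tosses $s$ coins in turn, each with success probability $1-p$. After each success it runs Grow$(i)$ and adds the output.

We run Eval$(u,T)$ from scratch, together with Grow$(T)$. A node is *touched* once its samples are revealed. Each invocation Grow$(t)$ will be matched with a call Eval$(v,t)$ for which $v$ is untouched when the call begins. At that moment $v$ becomes *trusted*. The two initial invocations are matched with each other.

In a matched call Eval$(v,t)$, all of $(v,0),\dots,(v,t)$ are new, so the draws of $v$ in rounds $0,\dots,t-1$ are revealed within the call, in order. For $i\le t$, let $F_i(v)$ be the set of nodes that become trusted from the start of the call until $(v,i)$ is complete, including $v$. The construction keeps $|F_i(v)|$ equal to the value of the matched invocation after $i$ steps. Call $(v,i)$ *active* if $|F_i(v)|\ge\theta b^i$.

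Let $i<t$. If $(v,i)$ is not active, the draws of $v$ in round $i$ and the calls they cause are left unmatched. No coins are tossed and no node becomes trusted inside an unmatched call. If $(v,i)$ is active, we check before each of the $s$ draws that
$$|V_i(v)|\ge\psi,\qquad H_i(v)\subseteq B(v,r_i),\qquad H_i(v)\text{ has at most }L\text{ touched members}.\tag{12}$$

If (12) holds, the partner $w$ is touched with a conditional probability $q\le p$. The coin fails if $w$ is touched. Otherwise it fails with probability $(p-q)/(1-q)$, using extra randomness. On success we match Eval$(w,i)$ with Grow$(i)$, and on failure we leave it unmatched.

If (12) ever fails, the coupling *breaks*. No further node becomes trusted, and Grow$(T)$ is finished with independent coins. In all cases each coin succeeds with conditional probability exactly $1-p$. The successive values of Grow$(T)$ therefore have the law (11).

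*The samples of trusted nodes.* For each $v$ and each $i\le T$ with $r_i\le N-1$, divide the first $r_i$ nodes in each order of $v$ into $\psi$ blocks of size $b^{T-i}$.

Whether a node belongs to $F_i(v)$ is decided before its samples are revealed. The samples of the members of $F_i(v)$ thus form an initial segment of a sequence of independent uniform nodes. For a fixed block, the probability that $(v,i)$ is active and all these samples miss the block is at most
$$\left(1-b^{T-i}/N\right)^{2\psi\theta b^i}\le e^{-\theta\mu}\le N^{-10}.$$
Let $\mathcal E'$ be the event that this happens for no choice of $v$, $i$ and block. Then $\mathcal P(\mathcal E')\ge1-N^{-7}$.

*Delivery.* We claim that on $\mathcal E$, if $F_t(v)$ is defined and $(v,t)$ is completed before any break, then
$$x\in B(v,r_t)\text{ is a sample of some }y\in F_t(v)\quad\Longrightarrow\quad x\in V_t(v).\tag{13}$$

By construction there are nodes $z_0=y,z_1,\dots,z_t=v$ such that each $z_i$ with $i<t$ either equals $z_{i+1}$ or was drawn by $z_{i+1}$ in round $i$ while (12) held. In both cases $\rho(z_{i+1},z_i)\le r_i$. Lemma 4.1, applied to $z_i,\dots,z_t$, gives $\rho(z_i,x)\le\Lambda r_i$ for every $i$.

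We show by induction that $x\in V_i(z_i)\cup\{z_i\}$. This holds for $i=0$. Assume it for $i$, and suppose $x\ne z_{i+1}$. Then $x\in W_i(z_{i+1})$, because either $x\in V_i(z_i)$, or $x=z_i$ is a partner of $z_{i+1}$ and already lies in its view. By (7) and (3),
$$|W_i(z_{i+1})\cap B(z_{i+1},\Lambda r_{i+1})|\le5\Lambda\psi\mu\le m.$$
So $x\in V_{i+1}(z_{i+1})$ by (1) and (2). Since $x\ne v$, this proves (13).

*The coupling does not break.* Work on $\mathcal E\cap\mathcal E'$, and consider a check of (12) at an active pair $(v,i)$, with no earlier break. The first condition follows from (7).

The second condition is trivial if $r_i\ge N-1$. Otherwise, $\mathcal E'$ and (13) show that $V_i(v)$ meets every block. It then contains at least $\psi$ of the first $r_i$ nodes in each order, so $H_i(v)\subseteq B(v,r_i)$.

Consequently $H_i(v)\subseteq Q_i(v)\cap B(v,r_i)$. All touched nodes lie in $C_T(u)$, so (10) gives the third condition. Thus no break occurs.

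If also $Y_T\ge\theta b^T$, then $(u,T)$ is active. Its blocks are the single nodes of $B(u,\psi)$, so $\mathcal E'$ and (13) give $B(u,\psi)\subseteq V_T(u)$. By Lemma 4.5, the probability that $u$ has not converged at time $T$ is at most
$$T(5Tp)^{sJ}+N^{-5}+N^{-7}.$$
The theorem now follows from (4). ∎

*Corollary 4.1:* Let Assumption 1 hold and let $\psi\le N/100$. There is an absolute constant $C'$ for which Algorithm 1 has the following properties.

(a) Let $s=1$, $\psi\ge C'\ell^7$ and $m\ge800\Lambda\psi\ell$. Each node has converged at time $\lceil\log_2N\rceil$ with probability at least $1-3\ell^{-3}$. With probability at least $1-3\ell^{-2}$, all but $N/\ell$ nodes have.

(b) Let $s=\lceil\ell\rceil$, $\psi\ge C'\ell^{12}$ and $m\ge C'\Lambda\psi\ell^3$. With probability at least $1-N^{-2}$, all nodes have converged at time $\lceil\ell/\ln\ell\rceil$.

(c) Let $s=1$, $\psi\ge e^{6\sqrt\ell}$ and $m\ge\Lambda\psi e^{\sqrt\ell}$. With probability at least $1-N^{-2}$, all nodes have converged at time $\lceil\log_2N\rceil$.

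*Proof:* Take $J=2$, $J=1$ and $J=\lceil\sqrt\ell\rceil$, respectively. In each case (3) holds. The ratio in Theorem 4.1 is at most $\ell^{-2}$ in (a) and (b), and at most $e^{-4\sqrt\ell}$ in (c). Use Markov's inequality in (a), and a union bound over the nodes in (b) and (c). ∎

*Remark 4.1:* The conditions on $\psi$ do not involve $K$, and every system of preferences satisfies Assumption 1 with $K=N$. If views and messages are never truncated, the corollary therefore holds for arbitrary preferences.

*Remark 4.2:* The calls of a round in (b) can be made one at a time, with views updated after the last one. For bounded $K$, all nodes then converge in $O(\ell^2/\ln\ell)$ single-call rounds with polylogarithmic views.

### B. Lower Bounds on the Convergence Time

We now show that the deadline in Corollary 4.1(a) is asymptotically optimal, and that the last node can be later than a typical one.

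*Theorem 4.2:* (a) For all nodes $u,x$ and all $t$, we have $\mathcal P\{x\in V_t(u)\}\le2\psi b^t/N$.

(b) Under the hypotheses of Corollary 4.1(a), suppose also that $K\le\psi\le N^{1/3}$. With probability $1-o(1)$, some node has not converged at time
$$\lceil\log_2(N/\psi)\rceil+\left\lfloor\frac{\ell}{4\ln(2\psi)}\right\rfloor.$$

*Proof:* (a) Eval$(u,t)$ reveals at most $2\psi b^t$ samples, and each equals $x$ with conditional probability $1/N$.

(b) We find two nodes that keep calling each other. Let $t$ be the least integer for which $\nu:=2\psi2^t/N\ge\frac18\ln\ell$. Then $\nu<\frac14\ln\ell$ and $\log_2(N/\psi)\le t\le T$, where $T$ is defined with $J=2$. For a node $u$, let $u'$ be the best node in its first order. By Assumption 1, $\rho(u',u)\le K\le\psi$.

In the coupling above, Lemma 4.5 shows that with probability $1-o(1)$ the event $\mathcal E\cap\mathcal E'$ holds and $|F_t(u)|\ge2^t/2$. The probability that $F_t(u)$ is this large and its samples miss $u'$ is at most $e^{-\nu/2}=o(1)$. By (13), $u'\in V_t(u)$ with probability $1-o(1)$. The same argument, started at $u'$, gives $u\in V_t(u')$ with probability $1-o(1)$.

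The samples revealed by Eval$(u,t)$ followed by Eval$(u',t)$ form an initial segment of $2\nu N$ independent uniform nodes. Count the members of $B(u,\psi)$ that this whole sequence misses. The mean is at least $\psi e^{-4\nu}\ge\psi/\ell$. The indicators are negatively correlated, so the variance is at most the mean. With probability $1-o(1)$, some member of $B(u,\psi)$ therefore lies outside $V_t(u)\cup V_t(u')$.

By Markov's inequality, with probability $1-o(1)$ at least $N/2$ nodes $u$ have all three properties. A given node equals $u'$ for at most $2\psi$ nodes $u$. We can thus choose at least $N/(9\psi)$ disjoint pairs $\{u,u'\}$ among them.

Condition on the state at time $t$. From then on, each member of a chosen pair lies in the other's set $H$, which has at most $2\psi$ members. Let $n=\lfloor\ell/(4\ln(2\psi))\rfloor$. The two nodes call no third node in the next $n$ rounds with probability at least $(2\psi)^{-2n}\ge N^{-1/2}$. This event depends only on their own random choices, so these events are independent for disjoint pairs. Since $N^{1/2}/(9\psi)\to\infty$, one of them occurs with probability $1-o(1)$. For that pair, $V_{t+n}(u)\subseteq V_t(u)\cup V_t(u')$, so $u$ has not converged. ∎

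For $s=1$ and polylogarithmic $\psi$ as in Corollary 4.1(a), the probability that a given node has converged therefore rises from $o(1)$ to $1-o(1)$ within $O(\log\log N)$ rounds of $\log_2N$.

In the range of part (b), all nodes can meet the deadline $\lceil\log_2N\rceil$ with nonvanishing probability only if $\ell/(4\ln(2\psi))\le\log_2\psi+2$. This requires $\ln\psi=\Omega(\sqrt\ell)$, which matches the order of the exponent in Corollary 4.1(c).

## V. BUILDING THE GRADIENT AND OTHER TOPOLOGIES

Give the nodes arbitrary utility values $U(i)$, and arrange them in a cycle in increasing order of $(U(i),i)$. Let the two orders of node $i$ list the other nodes clockwise and counterclockwise from $i$. Both can be evaluated by comparing utilities and identifiers. Here $\rho$ is the distance along the cycle, so $K=2$ and $\Lambda=4$, whatever the utilities are. Corollary 4.1 thus bounds the time to build the sorted ring.

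In the model of [5], the utilities take the values $1,\dots,n$. The topology is a gradient when each node $i$ is linked to all other nodes of its utility and, if $U(i)<n$, to one node of utility $U(i)+1$.

*Corollary 5.1:* Suppose that every utility class is nonempty and has at most $\psi$ members, and use the two orders above. In cases (b) and (c) of Corollary 4.1, the views contain the complete gradient topology at the stated time with probability at least $1-N^{-2}$. In case (a), all but $N/\ell$ nodes hold their gradient links with probability $1-o(1)$.

*Proof:* Each class is an interval of the cycle with at most $\psi$ nodes. So $B(i,\psi)$ contains the rest of the class of $i$ and the first node of the next class. ∎

For classes of polylogarithmic size, the total time in cases (a) and (b) can be made polylogarithmic even if the $2\psi$ initial samples are collected one per round. Uniform sampling alone needs $\Omega(N)$ rounds to find one specified member of a class.

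As a second example, let both orders of each node be the same ordering by distance in a metric $d$. Suppose the metric is growth-restricted [14], in the sense that its closed balls satisfy $|D(z,2R)|\le c|D(z,R)|$ for all $z$ and $R>0$. For $i\ne j$, put $R=\max\{d(z,i),d(z,j)\}$. Then
$$\rho(i,j)\le|D(i,2R)|\le|D(z,3R)|\le c^2|D(z,3R/4)|\le c^2\max\{\rho(z,i),\rho(z,j)\}.$$
Thus Assumption 1 holds with $K=c^2$. For constant $c$, Corollary 4.1(b) shows that Algorithm 1, with polylogarithmic views, finds the exact $\psi$-nearest-neighbor graph of every such point set with high probability. Grids and tori of fixed dimension are special cases.

## VI. CONCLUSIONS

We proved that greedy pull gossip from random views converges in logarithmic time for all preferences of bounded disorder, provided the partner range and message size satisfy (3). With one call per round and polylogarithmic views, a typical node needs $(1+o(1))\log_2N$ rounds, as the doubling heuristic predicts. More calls per round, or larger views, give the entire target topology.

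The results are asymptotic, and the required views are far larger than those used in practice. The proof does not cover push-pull exchanges, asynchronous rounds or churn, and it does not bound the number of calls that a node receives. It also leaves open whether the last node converges in $O(\log N)$ rounds with one call per round and polylogarithmic views.
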